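\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newcommand{\Cut}{\mathsf{Cut}}

\title{Short Proofs of the Subsidy Bounds for\\ Envy-Free Orientations in Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ agents be the vertices of a multigraph whose edges are indivisible goods. Only the two endpoints of a good can value it, and one of them must receive it. Li, Sun, Suzuki and Xing proved two bounds on the subsidy needed for envy-freeness in this model. For monotone valuations with marginal values at most $1$, one dollar per agent and $n-1$ in total suffice. For additive valuations in which each agent's best good is worth exactly $1$ to her, $n/2$ in total suffices. We give short, self-contained proofs of both bounds, with polynomial-time algorithms. For the first, we write down the payments and verify them with two inequalities. For the second, we start with one dollar per agent and recover at least half of the money by cut-and-choose. Neither proof uses envy graphs or the theory of envy-freeable allocations.
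\end{abstract}

\section{Introduction}

An allocation of indivisible goods, or items, is envy-free (EF) if every agent likes her own bundle at least as much as any other. This can be impossible as soon as two agents want the same item, and a standard remedy is to add money. Halpern and Shah \cite{HS} asked how much is needed when no item has marginal value above one dollar. For additive valuations, one dollar per agent is enough \cite{BDNSV}. For monotone valuations, the best known bound is $O(\log n)$ per agent \cite{DMS}.

Li, Sun, Suzuki and Xing \cite{LSSX} obtained stronger bounds in the graph model of Christodoulou et al.\ \cite{CFKS}. There, each item is an edge between the only two agents who may value it, and an \emph{orientation} gives each item to one of these two. Their proofs are long, especially the one for additive valuations. The purpose of this paper is to replace them by short ones.

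\subsection{Main results}

We reprove both multigraph theorems of \cite{LSSX} at full strength, including polynomial-time computability; see Table~\ref{tab:results}. The normalization in the second row is also the one used in \cite{LSSX}, and it cannot be dropped (Example~\ref{ex:lower}).

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Valuations & Total subsidy & Here & In \cite{LSSX}\\
\hline
Monotone, marginal values $\le 1$ & $n-1$ & Theorem~\ref{thm:monotone} & Theorem 9\\
Additive, $\max_e v_i(\{e\})=1$ for all $i$ & $\lfloor n/2\rfloor$ & Theorem~\ref{thm:additive} & Theorem 11\\
\hline
\end{tabular}
\caption{The bounds for multigraphs. In both, no agent is paid more than $1$.}
\label{tab:results}
\end{table}

For monotone valuations, the proof in \cite{LSSX} defines a threshold $b_i$ for each agent. It then controls the cycles and paths of the envy graph in three lemmas, and obtains payments from the characterization of envy-freeable allocations in \cite{HS}. We keep the thresholds and essentially the same allocation rule, and replace the analysis. We pay agent $i$ just enough to bring her to utility $b_i+1$, and check directly that nobody else's bundle and payment are worth more than $b_i+1$ to her.

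For additive valuations, the proof in \cite{LSSX} builds a directed reserve graph and treats its components according to their cycle lengths. In the hard case, it sorts the children of each vertex into six classes and tracks two payment bounds through an extended case analysis. We use a different algorithm, which needs none of this. It starts from the EF state with no items allocated and one dollar per agent, and allocates the items of one pair of agents at a time. One lemma shows that this can always be done at no extra cost. A second shows that it saves a dollar if one of the two agents is still untouched and values one of their items at $1$. Since a pair touches only two agents, at least $n/2$ dollars are saved.

\subsection{Related works}

\paragraph{Graph Orientation}
The closest work is \cite{LSSX}, and we know of no other proof of either theorem. Besides the thresholds and the rule of comparing values in excess of them, we take three ideas from it. The first is to top agents up to a target, which it does for simple graphs with one target common to all agents. The second is to let each agent point to an item of value $1$. The third is to allocate further items so that payments never rise and utilities never fall, as in the second phase of its additive algorithm. That paper also contains complexity results and a bound of $n-2$ for simple graphs, which we do not revisit. Splitting the items of each pair by cut-and-choose is familiar from work on envy-freeness up to any item in multigraphs \cite{ADKMR,SS}.

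\paragraph{Fair Division with Subsidy}
For unrestricted allocations, Lu et al.\ \cite{LMS} simplified the proof of the one-dollar bound of \cite{BDNSV} and extended it to additive goods and chores. For monotone valuations, the bound of \cite{BDNSV} was improved successively in \cite{KMSTY,DS,DMS}. These bounds imply neither row of Table~\ref{tab:results}. Our two-agent steps adapt a protocol of Bei et al.\ \cite{BLLLL} for mixed divisible and indivisible goods. In it, one agent splits the indivisible goods, evens out the two parts as far as possible with the divisible good, and lets the other agent choose. Our contribution is to apply it to the cutter's own subsidy, under an invariant that keeps all other agents free of envy.

\section{Preliminaries}

Let $G=(N,E)$ be a loopless multigraph with $n\ge2$ vertices, the agents, and $m$ edges, the items. Write $E_i$ for the set of items incident to $i$. For $i\ne j$, let $E_{i,j}=E_i\cap E_j$, which may be empty. Agent $i$ has a valuation $v_i:2^E\to\mathbb R_{\ge0}$ with $v_i(S)=v_i(S\cap E_i)$. Throughout, valuations are monotone with marginal values at most $1$:
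\[
0\le v_i(S\cup\{e\})-v_i(S)\le 1\qquad\text{for all }S\subseteq E,\ e\in E .
\]
A valuation is \emph{additive} if $v_i(S)=\sum_{e\in S}v_i(\{e\})$ for all $S$. We write $x^+=\max\{x,0\}$.

\paragraph{Graph Orientation}
A \emph{partial orientation} $\mathbf A$ consists of disjoint bundles $A_i\subseteq E_i$. It is an \emph{orientation} if the bundles cover $E$. Put $A_j^i=A_j\cap E_{i,j}$. Agent $i$ can value only this part of $j$'s bundle:
\begin{equation}\label{eq:local}
v_i(A_j)=v_i(A_j^i)\qquad\text{for } i\ne j .
\end{equation}
Given payments $\mathbf p\in\mathbb R_{\ge0}^N$, the \emph{utility} of agent $i$ is $u_i=v_i(A_i)+p_i$. She \emph{envies} $j$ if $u_i<v_i(A_j)+p_j$, and $(\mathbf A,\mathbf p)$ is \emph{EF} if no agent envies another. The \emph{total subsidy} is $\sum_i p_i$.

\subsection{Algorithmic Components}

Our only subroutine is the greedy procedure of Lipton et al.\ \cite{LMMS} for two identical agents.

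\paragraph{Balanced Cut ($\Cut(i,S)$)}
Start with two empty parts. Add the items of $S$ one at a time, each to a part that is currently least valuable to $i$. Such a step raises the smaller value by an amount in $[0,1]$, so the two values always stay within $1$ of each other. Hence $O(|S|+1)$ value queries produce a partition $(X,Y)$ of $S$ with
\begin{equation}\label{eq:cut}
0\le v_i(Y)-v_i(X)\le 1 .
\end{equation}

\section{Subsidy Bound for Monotone Valuations}

Algorithm~\ref{alg:monotone} gives each agent $i$ a threshold $b_i$, and measures bundles by their \emph{surplus} $s_i$ above it.

\begin{algorithm}[ht]
\caption{Orientation and Payments for Monotone Valuations}
\label{alg:monotone}
\begin{algorithmic}[1]
\STATE For every pair $\{i,j\}$, adjacent or not, name one of its agents $c$ the \emph{cutter}, and let $(X_{\{i,j\}},Y_{\{i,j\}})=\Cut(c,E_{i,j})$.
\STATE For every agent $i$, define
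\[
b_i=\max_{j\ne i}\,\min\{v_i(X_{\{i,j\}}),\,v_i(Y_{\{i,j\}})\},\qquad s_i(S)=(v_i(S)-b_i)^+ .
\]
\STATE\label{line:assign} For every pair $\{i,j\}$, give one of its two parts to $i$ and the other to $j$, in a way that maximizes $s_i(A_i^j)+s_j(A_j^i)$.
\STATE Pay every agent $i$ the amount $p_i=(1-s_i(A_i))^+$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:surplus}
For all $i\ne j$, we have $s_i(A_j^i)\le\min\{1,\,s_j(A_j^i)\}$.
\end{lemma}

\begin{proof}
By the definition of $b_i$, agent $i$ has surplus zero for at least one of the two parts of $E_{i,j}$. So if $s_i(A_j^i)>s_j(A_j^i)\ge0$, then $s_i(A_i^j)=0$, and exchanging the parts increases the sum in Line~\ref{line:assign}. This is impossible, so $s_i(A_j^i)\le s_j(A_j^i)$.

The cutter $c\in\{i,j\}$ also has surplus zero for one part, so by \eqref{eq:cut} her surplus is at most $1$ for both. Therefore $s_i(A_j^i)\le s_c(A_j^i)\le1$.
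\end{proof}

\begin{theorem}\label{thm:monotone}
For every multigraph and all monotone valuations with marginal values at most $1$, there is an EF orientation with payments of at most $1$ per agent and at most $n-1$ in total. It can be computed in polynomial time with $O(m+n^2)$ value queries.
\end{theorem}

\begin{proof}
Agent $i$ receives one part of every $E_{i,j}$, so $v_i(A_i)\ge b_i$ by monotonicity. Thus
\[
v_i(A_i)+p_i=b_i+s_i(A_i)+(1-s_i(A_i))^+\ge b_i+1 .
\]
For $j\ne i$, equation \eqref{eq:local}, Lemma~\ref{lem:surplus} and the monotonicity of $s_j$ give
\[
v_i(A_j)+p_j\le b_i+s_i(A_j^i)+p_j\le b_i+\min\{1,s_j(A_j)\}+(1-s_j(A_j))^+=b_i+1 .
\]
Hence $(\mathbf A,\mathbf p)$ is EF, with all payments in $[0,1]$. Subtracting the smallest payment from every payment preserves EF and leaves a total of at most $n-1$. The cuts take $O(m+n^2)$ queries and operations, and the remaining lines take $O(n^2)$.
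\end{proof}

\section{Improved Bound for Additive Valuations}

In this section, valuations are additive and every agent $i$ has a \emph{unit item}, that is, an item $e$ with $v_i(\{e\})=1$. The following standard instances (cf.\ \cite{HS,LSSX}) show what can be hoped for.

\begin{example}\label{ex:lower}
Take $\lfloor n/2\rfloor$ disjoint edges, each worth $1$ to both endpoints. If $n$ is odd, attach the last agent by an edge worth $1$ to her and $0$ to its other endpoint. Each of the disjoint edges has an endpoint who does not get it and must be paid at least $1$. So a total of $\lfloor n/2\rfloor$ is necessary.

Without unit items, $n-1$ can be necessary. Let one edge be worth $1$ to both endpoints, and let all other values be $0$. The endpoint who does not get this edge needs a dollar, and then so does each of the other $n-2$ agents.
\end{example}

\begin{theorem}\label{thm:additive}
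For every multigraph and all additive valuations with $\max_e v_i(\{e\})=1$ for every agent $i$, there is an EF orientation with payments of at most $1$ per agent and at most $\lfloor n/2\rfloor$ in total. It can be computed in polynomial time.
\end{theorem}

Call a partial orientation with payments \emph{safe} if it is EF and
\[
0\le p_i\le 1\le u_i\qquad\text{for every agent } i .
\]
A pair $\{i,j\}$ is \emph{open} if $E_{i,j}$ is nonempty and none of its items is allocated. To \emph{settle} an open pair is to divide $E_{i,j}$ between $i$ and $j$, and to replace $p_i$ and $p_j$ by new nonnegative payments. Primes denote quantities after this step.

\begin{observation}\label{obs:local}
Suppose that $\{i,j\}$ is settled in a safe state so that $p_a'\le p_a$ and $u_a'\ge u_a$ for both $a\in\{i,j\}$, and neither of $i,j$ envies the other. Then the new state is safe.
\end{observation}

\begin{proof}
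No payment rises and no utility falls, so the numerical bounds persist. For any two agents with $\{a,c\}\ne\{i,j\}$, the value $v_a(A_c)$ is unchanged by \eqref{eq:local}. So $a$ still does not envy $c$.
\end{proof}

We settle pairs by cut-and-choose. A \emph{lot} $(B,q)$ is a set of items together with an amount of money, and it is worth $v_a(B)+q$ to agent $a$. In the next two proofs,
\[
(X,Y)=\Cut(i,E_{i,j}),\qquad \delta=v_i(Y)-v_i(X)\in[0,1].
\]

\begin{lemma}\label{lem:free}
In a safe state, any open pair $\{i,j\}$ can be settled so that the state remains safe and no payment rises.
\end{lemma}

\begin{proof}
Agent $i$ is indifferent between the lots $(X,1)$ and $(Y,1-\delta)$. Let $j$ choose one, and assign the other to $i$. Each $a\in\{i,j\}$ adds the items of her lot $(B_a,q_a)$ to her bundle, and her payment becomes $p_a'=\min\{p_a,q_a\}$.

Each agent holds a lot that she likes best. In particular, comparison with $(X,1)$ gives $v_a(B_a)+q_a\ge1$. By additivity,
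\[
u_a'=\min\{\,u_a+v_a(B_a),\ \ v_a(A_a)+v_a(B_a)+q_a\,\}.
\]
Both terms are at least $u_a$, the second because $v_a(B_a)+q_a\ge1\ge p_a$. Both are also at least $v_a(B_a)+q_a$, the first because $u_a\ge1\ge q_a$. So $u_a'\ge u_a$, and if $c$ is the other agent of the pair, then
\[
u_a'\ge v_a(B_a)+q_a\ge v_a(B_c)+q_c\ge v_a(A_c')+p_c' .
\]
Observation~\ref{obs:local} applies.
\end{proof}

\begin{lemma}\label{lem:save}
In a safe state, let $\{i,j\}$ be an open pair such that $A_j=\emptyset$, $p_j=1$, and $E_{i,j}$ contains a unit item of $j$. Then the pair can be settled so that the state remains safe and the total subsidy falls by $1$.
\end{lemma}

\begin{proof}
We withdraw $j$'s dollar and let the two agents share $i$'s payment $t=p_i\le1$. However $t$ is shared, neither payment rises and the total falls by $1$. By Observation~\ref{obs:local}, it remains to ensure that neither agent loses utility or envies the other. Note that $u_j=1$.

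If $v_i(E_{i,j})\le t$, give all of $E_{i,j}$ to $j$ and let $i$ keep $t$. Then $u_j'\ge1\ge t$ and $u_i'=u_i\ge1\ge v_i(E_{i,j})$, as required.

Otherwise, agent $i$ forms two lots:
\begin{itemize}
\item if $\delta\ge t$, the lots $(X,t)$ and $(Y,0)$, worth $v_i(X)+t$ and $v_i(X)+\delta$ to her;
\item if $\delta<t$, the lots $(X,\frac{t+\delta}2)$ and $(Y,\frac{t-\delta}2)$, each worth $\frac12(v_i(E_{i,j})+t)$ to her.
\end{itemize}
In both cases, each lot is worth at least $t$ to her, and the two values differ by at most $1-t$. Agent $j$ chooses a lot and $i$ takes the other. The money in each agent's lot is her new payment.

Having chosen, $j$ does not envy $i$. Also $u_j'\ge1=u_j$, since one of the lots contains her unit item. Let $L$ and $\bar L$ be $i$'s values for her own lot and for $j$'s lot. Then $u_i'=u_i-t+L$. As $L\ge t$, we have $u_i'\ge u_i$. As $u_i\ge1$, we have $u_i'\ge(1-t)+L\ge\bar L$, so $i$ does not envy $j$.
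\end{proof}

\begin{algorithm}[ht]
\caption{Orientation and Payments for Additive Valuations}
\label{alg:additive}
\begin{algorithmic}[1]
\STATE Set $A_i=\emptyset$ and $p_i=1$ for every agent $i$.
\WHILE{some agent $j$ belongs to no settled pair}
\STATE Let $i$ be the other endpoint of a unit item of $j$. Settle $\{i,j\}$ by Lemma~\ref{lem:save}.
\ENDWHILE
\STATE\label{line:rest} Settle the remaining open pairs, in any order, by Lemma~\ref{lem:free}.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Run Algorithm~\ref{alg:additive}. The initial state is safe and has total subsidy $n$. An agent $j$ who belongs to no settled pair still has $A_j=\emptyset$ and $p_j=1$, and her pair with any neighbor is open. So Lemma~\ref{lem:save} applies in every iteration of the loop.

When the loop ends, the settled pairs cover all $n$ agents. There have therefore been at least $\lceil n/2\rceil$ iterations, each saving one dollar. Line~\ref{line:rest} allocates all remaining items without raising any payment. The final state is safe, hence EF with all payments at most $1$, and its total subsidy is at most $n-\lceil n/2\rceil=\lfloor n/2\rfloor$.

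Each pair is settled at most once, so the algorithm uses $O(m+n^2)$ arithmetic operations. The only divisions are halvings, in at most $n$ iterations, so for rational inputs all numbers have polynomial length.
\end{proof}

\section{Conclusion}

Both multigraph bounds of \cite{LSSX} follow from a balanced cut of the items of each pair, together with payments that can be checked one pair at a time. By Example~\ref{ex:lower}, each bound is tight under the hypotheses stated here. We do not settle the gap left in \cite{LSSX} for monotone valuations in which every agent's largest marginal value is \emph{exactly} $1$. Under that normalization, their lower bound is $n-2$ and the upper bound remains $n-1$.

\end{document}
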